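# A Uniform Central Limit Theorem for Policy Values under Arbitrary Contextual Bandit Designs

Claude

*Autonomous unpublished manuscript*

A bandit log is often used to compare many policies at once, which calls for a joint limit theorem. The central limit theorem for adaptive subgroup weighting treats one policy and assumes that the weights and their variances converge. Later work removes the convergence assumptions for scalar or finite-dimensional targets, but does not give a Gaussian limit over a policy class.

We construct a weighted doubly robust estimator whose normalized error converges to a Gaussian process over any Donsker class of policies. This holds for every adaptive design whose known exploration floor has a divergent sum. The design need not converge or belong to a class of bounded complexity, and a multiplier bootstrap gives asymptotically exact simultaneous bands. In a finite Gaussian model we also determine which variances are compatible with this robustness. Our estimators approach all of them, and full efficiency is possible exactly when an explicit family of intervals has a common point.

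Key words: contextual bandits, uniform central limit theorem, simultaneous confidence bands, efficiency

## 1. Introduction

An analyst with data from a contextual bandit will often search a class of policies, select a promising one, and report its value. An interval that is valid for each fixed policy does not survive this search. The analyst needs the joint distribution of all the estimates.

Our starting point is *Retrospective Inference for Stochastic Contextual Bandits*, cited below as RI. Its Theorem 1 proves asymptotic normality, for one policy, of an average of doubly robust scores with subgroup-specific weights. Its Assumption 3 requires the accumulated variances and the sums of the weights to concentrate around their expectations. This can fail when arms are tied. RI closes with two questions. Can the theorem be made uniform over policies? Does robustness to unstable designs really cost efficiency?

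The first question is hard without stability because the design changes the whole covariance function. Dividing each score by its conditional standard deviation fixes the variances but leaves the correlations random. Context-dependent weights can fix the correlations, but their totals then differ across contexts, which changes the estimand.

We control both quantities by *balanced weighting*. The estimator follows planned contextual weights while the design supplies enough information. If the design falls short, it uses the exploration floor to bring every context to one common total weight. Mean-zero perturbations of the weights use up any unspent variance. The common total is random and need not converge, but it cancels on studentization. We obtain three results.

* **A uniform limit without stability (Theorem 1).** The estimator has a Gaussian process limit and valid bootstrap bands under every design that respects the floor.
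* **A data-driven version (Corollary 1).** A short pilot supplies the plan. The only requirement on the rate of a nonincreasing floor $g_t$ is $\sum_tg_t=\infty$. If the design settles, the variance comes arbitrarily close to the semiparametric bound, and attains it when the floor is constant.
* **The exact tradeoff (Theorem 2).** In a finite Gaussian model, no procedure that is jointly normal under all designs can improve on the variances approached by balanced weighting.

Section 2 sets up the problem and Section 3 defines the estimator. Section 4 states the results, Section 5 works through examples, and Section 6 concludes. The Appendix contains the proofs.

### 1.1. Related Literature

Variance stabilization was developed by Luedtke and van der Laan (2016) and Hadad et al. (2021). For floors of order $t^{-\alpha}$, Zhan et al. (2021) treat one policy with $\alpha<1/2$ and stable propensities. Bibaut et al. (2021) remove stability, but their variance estimator needs an entropy bound on the logging policies and $\alpha<1/3$. Leiner et al. (2025) stabilize finite-dimensional M-estimators with bounded importance weights. Leiner et al. (2026) treat general scalar functionals, again with an entropy condition for plug-in stabilization. Whitehouse et al. (2026) allow any $\alpha<1$ for a scalar target, the gain of the best policy over a baseline.

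For infinite-dimensional targets, Zhang et al. (2022) prove a functional limit theorem for longitudinal data with converging policies and a constant floor. Zenati et al. (2026) observe that scalar normalization does not stabilize a covariance operator, and project onto one direction instead. Rejection sampling (Li et al. 2011) reduces a log to independent data and so does give a uniform limit. Its variance, however, is the one obtained if every arm were sampled at the floor. Efficiency has been established under stability assumptions (Zhang and van der Laan 2025, Shen et al. 2026), and the average propensity determines the benchmark (Li and Simchi-Levi 2026). We know of no published result that combines a uniform limit under unstable designs with efficiency under stable ones.

Several of our tools have antecedents. Spending a fixed variance budget appears in Fisher (1998) and Hadad et al. (2021). Preserving the conditional law of a planned statistic after a design change is the principle of Müller and Schäfer (2001). Padding a martingale to a fixed variance is a classical proof device (e.g., Bolthausen 1982). Our maximal inequalities adapt convex domination (Kwapień and Woyczyński 1992) and chaining with truncation (Ossiander 1987).

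## 2. Problem Formulation

In round $t\le T$, a context $X_t\sim P$ arrives with potential rewards $Y_t(1),\dots,Y_t(K)$. The agent draws an arm $W_t$ with probabilities $e_t(X_t,\cdot)$ and observes $Y_t=Y_t(W_t)$. The function $e_t$ may depend on the past in any way, and the probabilities $e_t(X_t,\cdot)$ are logged. We call $c=(x,w)$ a *cell*, and write $\mu(c)$ and $\sigma^2(c)$ for the conditional mean and variance of its reward. For functions of cells, put
$$\mathsf Pf=\sum_w\int f(x,w)\,dP(x),\qquad \|f\|^2=\mathsf Pf^2 .$$

Let $\Pi$ be a countable class of functions from cells to $[-1,1]$. This covers policies, contrasts and subgroup values; countability only avoids measurability questions. The targets are $Q(\pi)=\mathsf P(\pi\mu)$, and we write $Q(x,\pi)=\sum_w\pi(x,w)\mu(x,w)$.

Let $\mathcal H_w=\{\pi(\cdot,w):\pi\in\Pi\}$. We call $\Pi$ *Donsker* if each $\mathcal H_w$ is $P$-Donsker. We call it *VC-type* if each $\mathcal H_w$ has $L^2$ covering numbers at most $(A/r)^d$ for $r\le1$, under every probability measure.

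The analyst knows a deterministic floor $g_t>0$ with $e_t\ge g_t$. The guaranteed exploration left after round $t$ is $G_t=\sum_{t<s\le T}g_s$. Our efficiency benchmark is the semiparametric bound at the average propensity,
$$V^*(\pi)=\frac{\operatorname{Var}Q(X,\pi)}{T}+\mathsf P\frac{\pi^2\sigma^2}{\sum_te_t}. \tag{1}$$

## 3. Balanced Weighting

The estimator takes a plan and a regression function $\hat\mu$ as inputs. We treat both as nonrandom for now, and learn them from a pilot in Corollary 1.

### 3.1. Plans

A *plan* gives each cell weights $h_t(c)$ with $\sum_th_t(c)=1$, and variance allowances $v_t(c)\ge h_t^2(c)$. Write
$$A_t(c)=\sum_{s\le t}h_s(c),\qquad B_t(c)=\sum_{s>t}v_s(c)$$
for the weight used and the allowance left. The plan also names a number $\kappa\ge1$ and positive *fallback totals* $S_1,\dots,S_T$ such that
$$|S_t-A_t(c)|\le\sqrt{G_tB_t(c)}\ \text{ for all }c,\qquad |S_t-t/T|\le\kappa(1-t/T). \tag{2}$$
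In particular $S_T=1$. The first inequality says that every cell can still reach total weight $S_t$ within its allowance, even if it is sampled at the floor from now on. The second says the same for the regression term.

For example, a forecast $\hat e_t$ of the design, with $N=\sum_t\hat e_t$, suggests the *efficient plan*
$$h_t=\hat e_t/N,\qquad v_t=\hat e_t/N^2,\qquad\kappa=1. \tag{3}$$
It is available whenever (2) has a positive solution.

### 3.2. Monitoring and Rebalancing

Fix a scale $n$, the effective sample size, and a tolerance $\delta>0$. The excess variance in round $t$ is $d_t=(h_t^2/e_t-v_t)_+$. Let $\tau$ be the first $t$ at which
$$n\sum_{s\le t}\sum_wd_s(X_s,w)>\delta,$$
with $\tau=T$ if there is none. Put $S=S_\tau$ and define
$$(a_t,\ u_t,\ a_t^0)=\begin{cases}\big(h_t,\ \ v_t+d_t,\ \ 1/T\big),&t\le\tau,\\[4pt] \Big(\dfrac{(S-A_\tau)g_t}{G_\tau},\ \ \dfrac{B_\tau g_t}{G_\tau},\ \ \dfrac{S-\tau/T}{T-\tau}\Big),&t>\tau.\end{cases} \tag{4}$$
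These quantities are determined before round $t$. By (2), on every sample path and in every cell,
$$\frac{a_t^2}{e_t}\le u_t,\qquad |a_t^0|\le\frac\kappa T,\qquad\sum_ta_t=\sum_ta^0_t=S,\qquad\sum_tu_t=B_0+\sum_{t\le\tau}d_t. \tag{5}$$

### 3.3. The Estimator

**Algorithm 1 (Balanced Weighting).**

1. Evaluate $a_t,u_t,e_t$ at $(X_t,W_t)$ and put $b_t=\max\{1/n,\sqrt{u_t/e_t}\}$. Draw a symmetric $\eta_t\in\{0,\pm b_t\}$ with variance $u_t/e_t-a_t^2/e_t^2$. Set $m_t=a_t/e_t+\eta_t$.
2. With an independent fair sign, set $m_t^0=a_t^0\pm\sqrt{\kappa^2/T^2-(a_t^0)^2}$.
3. Let $\hat q(x,\pi)=\sum_w\pi(x,w)\hat\mu(x,w)$ and $\bar q(\pi)=T^{-1}\sum_t\hat q(X_t,\pi)$. Set
$$\widehat D_t(\pi)=m_t^0\{\hat q(X_t,\pi)-\bar q(\pi)\}+m_t\,\pi(X_t,W_t)\{Y_t-\hat\mu(X_t,W_t)\}.$$
4. Return
$$\widehat Q(\pi)=\bar q(\pi)+S^{-1}\sum_t\widehat D_t(\pi),\qquad\widehat V(\pi)=S^{-2}\sum_t\widehat D_t(\pi)^2.$$

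If the design equals the forecast in (3), then $S=1$ and the perturbations vanish. The output is then an ordinary doubly robust estimator with pooled propensities.

## 4. Main Results

### 4.1. Assumptions

Only $P$, $K$, $\Pi$ and a constant $U\ge1$ are fixed. Everything else may vary with $T$.

**Assumption 1 (Settings).** The vectors $(X_t,Y_t(1),\dots,Y_t(K))$ are identically distributed and independent of the past. Given the past and $X_t$, the arm is independent of the potential rewards. Moreover $e_t\ge g_t$ and $\mathbb E[Y_t(w)^4\mid X_t]\le U$.

**Assumption 2 (Regression).** $|\hat\mu|\le U$ and $\|\hat\mu-\mu\|\to0$.

No rate is required. Corollary 1 constructs such a $\hat\mu$ without any model for $\mu$.

**Assumption 3 (Plan and class).** We have $G_0\le n\le T$, $\kappa\le U$ and $nB_0\le U$. For some $L\ge1$, we have $|h_t|\le Lg_t/n$ and $v_t\le Lg_t/n^2$. One of the following holds:

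(a) $\Pi$ is Donsker, $L$ is bounded, $n\to\infty$ and $\delta\to0$;

(b) $\Pi$ is VC-type and $(\delta+L/n)\log^2T\to0$.

Assumption 3 concerns the analyst's choices and places no condition on the realized propensities. Case (b) allows plans that expect far more exploration than the floor guarantees.

### 4.2. Uniform Central Limit Theorem

Fix an integer $R\ge1$ and draw independent fair signs $\xi_{tj}$. Define
$$Z^0=\sqrt n\,S\,(\widehat Q-Q),\qquad Z^j=\sqrt n\sum_t\xi_{tj}\widehat D_t\quad(1\le j\le R),$$
$$\Sigma_T(\pi,\pi')=\frac{\kappa^2n}{T}\operatorname{Cov}\{Q(X,\pi),Q(X,\pi')\}+n\,\mathsf P(B_0\,\pi\pi'\sigma^2).$$
The covariance $\Sigma_T$ does not depend on the design. It is bounded, so every subsequence has a further subsequence along which it converges pointwise.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(i) Along any subsequence on which $\Sigma_T\to\Sigma$ pointwise, $(Z^0,\dots,Z^R)$ converges weakly in $\ell^\infty(\Pi)^{R+1}$ to independent copies of a tight centered Gaussian process with covariance $\Sigma$.*

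*(ii) $\sup_\pi|nS^2\widehat V(\pi)-\Sigma_T(\pi,\pi)|\to0$ in probability.*

*(iii) Suppose also that $\liminf_T\inf_\pi\Sigma_T(\pi,\pi)>0$. Then $(\widehat Q(\pi)-Q(\pi))/\widehat V(\pi)^{1/2}\Rightarrow\mathcal N(0,1)$ for each $\pi$. If $\hat c$ is the $k$th smallest of the $R$ numbers $\sup_\pi|Z^j(\pi)|/(nS^2\widehat V(\pi))^{1/2}$, then*
$$\mathbb P\Big(|\widehat Q(\pi)-Q(\pi)|\le\hat c\,\widehat V(\pi)^{1/2}\ \text{ for all }\pi\in\Pi\Big)\to\frac k{R+1}.$$

The band covers the value of any policy selected from $\Pi$ using the same data. It also brackets $\sup_\pi Q(\pi)$.

The proof has two parts. The identities (5) make the error, up to a negligible term, a martingale with a nearly deterministic covariance. Tightness follows by comparing this martingale with a Poisson sample of independent contexts. This comparison is why the complexity of the logging policies plays no role.

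We now learn the inputs from data. Consider one infinite experiment with a nonincreasing floor and $\sum_tg_t=\infty$. Reserve the first $T_0$ rounds, where $T_0\to\infty$ and $T_0=o(\sum_{t\le T}g_t)$. Keep pilot round $t$ with probability $g_t/e_t(X_t,W_t)$. Fit $\hat\mu$ to the kept rounds by a universally consistent method (Stone 1977), truncated to $[-U,U]$.

Put $\rho_t=g_t/e_t$, fix $\varepsilon\in(0,1]$, and let $\delta\to0$. On the remaining rounds use
$$n=\sum_{T_0<t\le T}g_t,\quad h_t=\frac{g_t}n,\quad v_t=\frac{g_t\max(\rho_{T_0},\varepsilon)}{n^2},\quad S_t=A_t+\sqrt\varepsilon\,(1-A_t),\quad\kappa=1. \tag{6}$$

**Corollary 1.** *Let Assumption 1 hold, with Euclidean contexts and $\sigma^2$ bounded away from zero. Let $\Pi$ be a Donsker class of policies.*

*(i) For every design, $\sup_\pi|\widehat Q(\pi)-Q(\pi)|=O_p(n^{-1/2})$ and the conclusions of Theorem 1(iii) hold.*

*(ii) If $\mathbb E\,\mathsf P\max_{T_0<t\le T}|\rho_t-\rho_{T_0}|=o(\delta)$, then $\mathbb P(S=1)\to1$ and*
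$$\sup_\pi n\,|\widehat V(\pi)-V^*(\pi)|\le U\varepsilon\,\mathbf 1\{\varepsilon>g_{T_0}\}+o_p(1).$$

Suppose $\rho_t$ converges almost surely in almost every cell, possibly to a random limit. Then the hypothesis of (ii) holds whenever $\delta$ decreases slowly enough. With a constant floor $g$ and $\varepsilon=g$, the estimator is then efficient for all policies at once.

**Remark 1.** The exploration condition cannot be weakened. If $\sum_tg_t<\infty$, an arm held at the floor is pulled only finitely often. The Donsker condition is also needed for this estimator. Under uniform assignment with the plan (3), $\hat\mu=0$ and independent fair $\pm1$ rewards, $Z^0$ is an ordinary symmetrized empirical process.

### 4.3. The Tradeoff between Efficiency and Robustness

Condition (2) rules out some efficient plans. We now show that it restricts every procedure.

Let the context space be finite with all $P(x)>0$, let $K\ge3$, and let the floor be a constant $g$. Rewards in cell $c=(x,w)$ are $\mathcal N(\theta_c/\sqrt{TP(x)},1)$. Let $\Pi$ consist of the cell indicators $\mathbf 1_c$, which span all policies. Since $\theta_c=\sqrt{T/P(x)}\,Q(\mathbf 1_c)$, the task is to estimate $\theta$.

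A *procedure* maps the data and the functions $e_1,\dots,e_T$ that were used to a triple $(\tilde\theta,\tilde S,\tilde\Sigma)$, with $\tilde S\ge0$ a scalar. It may be nonlinear and randomized. Call it *robust* if the following holds for every $\theta$ and every sequence of designs with floor $g$: each subsequence has a further subsequence along which $\tilde\Sigma$ tends in probability to a nonrandom matrix $\Sigma$ and
$$\tilde S(\tilde\theta-\theta)\Rightarrow\mathcal N(0,\Sigma).$$

Fix measurable functions $\varrho_c:[0,1]\to[g,1]$ that sum to one over the arms of each context. The *reference design* is $e_t(c)=T\int_{(t-1)/T}^{t/T}\varrho_c$. A procedure *attains* $V=(V_c)$ if $\tilde S\to1$ and $\tilde\Sigma_{cc}\to V_c$ in probability under this design at $\theta=0$. The procedure may be tailored to $\varrho$.

Call $V$ *feasible* if there are $h_c\in L^2[0,1]$, with $\int_0^1h_c=1$ and $\int_0^1h_c^2/\varrho_c\le V_c$, such that for every $s\in[0,1]$ the intervals
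$$I_c(s)=\int_0^sh_c\ \pm\ \sqrt{g(1-s)\Big(V_c-\int_0^sh_c^2/\varrho_c\Big)} \tag{7}$$
have a nonnegative point in common.

**Theorem 2.** *(i) If a robust procedure attains $V$, then $V$ is feasible.*

*(ii) If $V$ is feasible and $\epsilon>0$, then balanced weighting with a suitable plan is robust and attains $(V_c+\epsilon)_c$.*

*(iii) Let $\nu_c=\int_0^1\varrho_c$ and $F_c(s)=\nu_c^{-1}\int_0^s\varrho_c$. A robust procedure attains the efficiency bound $V_c=1/\nu_c$ if and only if, for every $s$, the intervals*
$$F_c(s)\pm\sqrt{g(1-s)(1-F_c(s))/\nu_c} \tag{8}$$
*have a common point. In that case balanced weighting with the plan (3) attains it.*

Here $F_c(s)$ is the fraction of its information that cell $c$ has received by time $s$. Robustness is free when these fractions stay close together, and the floor determines how close they must be.

## 5. Examples

**A decaying floor.** Suppose one of two arms is held at a floor proportional to $t^{-\alpha}$, with $0<\alpha<1$. The plan (6) is efficient for the value of that arm. Inverse standard deviation weights have an asymptotic variance larger by the factor $(1-\alpha/2)^2/(1-\alpha)$, which is $1.8$ at $\alpha=0.8$. Corollary 1 also covers $\alpha=1$.

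**A loose floor.** Keep this floor with $\alpha<1$, but forecast a fixed $\hat e$ bounded away from zero. The plan (3) satisfies (2) with $S_t=t/T+\sqrt{G_t(T-t)}/T\ge\sqrt{g_T}$. For a VC-type class, Assumption 3(b) holds with $n=T$, $L\asymp T^\alpha$ and $\delta=\log^{-3}T$. The estimator is efficient at rate $T^{-1/2}$ if the forecast is right. Otherwise Theorem 1 still applies, and the error is $O_p((Tg_T)^{-1/2})$.

**Drifting propensities.** If $|\varrho_c(s)-\nu_c|\le g$ throughout, then $s$ lies in every interval (8). Efficient contextual weights are then compatible with robustness. Suppose instead that two cells exchange propensities $a>b$ halfway through the experiment. At $s=1/2$ their intervals meet exactly when
$$\sqrt a-\sqrt b\le\sqrt g .$$
Beyond this threshold no robust procedure is efficient.

## 6. Conclusion

A uniform central limit theorem for bandit data does not require convergent weights. It is enough that their totals agree across contexts and that their variance follows a budget. In the model of Section 4.3, the variances compatible with these two requirements are, up to closure, exactly those of robust procedures.

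The results have limits. Our estimator differs from that of RI: it is randomized and uses a known floor. It has one normalization for the whole class, so the studentized conclusions require variances of a common order. Theorem 2 concerns joint normality, and a procedure built for a single policy may do better for that policy.

## Appendix

Let $\mathcal F_t$ contain the data and all auxiliary randomness through round $t$, and write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Constants $C$ do not depend on $T$. We write $\|\cdot\|_{\mathcal G}$ for the supremum over a class $\mathcal G$.

### A: Maximal Inequalities

For adapted real variables $\zeta_t$, define
$$M[\zeta](f)=\sum_t\{\zeta_tf(X_t)-\mathbb E_{t-1}[\zeta_tf(X_t)]\}.$$
For a bounded function $\lambda\ge0$, let $\mathbb U_\lambda(f)=\sum_i\epsilon_if(x_i)$. Here $(x_i)$ is a Poisson process of intensity $\lambda\,dP$ and the $\epsilon_i$ are independent fair signs. For constants $k>0$, put $\mathcal R_k(\mathcal G)=\mathbb E\|\mathbb U_k\|_{\mathcal G}$.

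Let $\mathcal H$ be one of the classes $\mathcal H_w$, and let $\mathcal H^r$ consist of the differences of its elements with $L^2(P)$ norm at most $r$. A bounded Donsker class is totally bounded in $L^2(P)$ and satisfies
$$\mathcal R_k(\mathcal H)\le C\sqrt k,\qquad\lim_{r\to0}\limsup_{k\to\infty}\mathcal R_k(\mathcal H^r)/\sqrt k=0. \tag{9}$$
A VC-type class is Donsker and, for $r\le1$, satisfies
$$\mathcal R_k(\mathcal H^r)\le C\{r\sqrt{k\log(2/r)}+\log(2/r)\}. \tag{10}$$
For fixed sample sizes these are standard; see van der Vaart and Wellner (1996, Section 2.3) and Chernozhukov et al. (2014b, Corollary 5.1). The two upper bounds pass to Poisson sample sizes by Jensen's inequality. The limit passes because the fixed-size average is nondecreasing and subadditive in the sample size, so $\mathcal R_k$ is at most twice its value at $\lceil k\rceil$.

**Lemma 1.** *Suppose $|\zeta_t|\le b$ and $\mathbb E[|\zeta_t|\mid\mathcal F_{t-1},X_t]\le b\lambda_t(X_t)$, where the functions $\lambda_t\ge0$ are predictable and $\sum_t\lambda_t\le k$ everywhere. Then, for every countable uniformly bounded class $\mathcal G$,*
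$$\mathbb E\|M[\zeta]\|_{\mathcal G}\le4b\,\mathcal R_k(\mathcal G).$$

*Proof.* We may assume $\lambda_t\le1$. Condition on $\mathcal F_{t-1}$. Let $\iota_x=(f(x))_{f\in\mathcal G}$ and $D=\zeta_t\iota_{X_t}$, and let $D'$ be an independent copy of $D$. Let $\varphi$ be any function of the form $\varphi(z)=\mathbb E\|z+z_0+4b\mathbb U_\lambda\|_{\mathcal G}$. It is convex, so $\psi_x(y)=\frac12\{\varphi(y\iota_x)+\varphi(-y\iota_x)\}$ is convex and even. Therefore
$$\mathbb E\varphi(D-\mathbb ED)\le\mathbb E\varphi(D-D')\le\mathbb E\psi_{X_t}(2\zeta_t)\le\varphi(0)+\tfrac12\int\lambda_t(x)\{\psi_x(4b)-\varphi(0)\}\,dP(x).$$

Let $p=\int\lambda_t\,dP\le1$. The Poisson process of intensity $\lambda_t\,dP$ is nonempty with probability $1-e^{-p}\ge p/2$. On that event a randomly chosen point has law $\lambda_t\,dP/p$. Averaging over the signs of the other points shows that the right side above is at most $\mathbb E\varphi(4b\mathbb U_{\lambda_t})$.

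Now put $\Phi(z,\lambda)=\mathbb E\|z+4b\mathbb U_\lambda\|_{\mathcal G}$, and let $M_t$ be the partial sums of $M[\zeta]$. By the last bound and Poisson superposition, $\Phi(M_t,\,k-\sum_{s\le t}\lambda_s)$ is a supermartingale. It starts at $4b\mathcal R_k(\mathcal G)$ and dominates $\|M_t\|_{\mathcal G}$. ∎

**Lemma 2.** *Let $\mathcal H$ be VC-type. Suppose $\mathbb E[\zeta_t^2\mid\mathcal F_{t-1},X_t]\le\lambda_t(X_t)$, with $\lambda_t\ge0$ predictable and $\sum_t\lambda_t\le1$. For every integer $J\ge1$,*
$$\mathbb E\|M[\zeta]\|_{\mathcal H^{2^{-J}}}\le CJ2^{-J}+C\,8^J\sum_t\mathbb E\zeta_t^4,\qquad\mathbb E\|M[\zeta]\|_{\mathcal H}\le CJ2^{-J}+C\,2^J\sum_t\mathbb E\zeta_t^2 .$$

*Proof.* The part $\zeta_t\mathbf 1\{|\zeta_t|>2^{-J}\}$ contributes at most $4\sum_t\mathbb E|\zeta_t|\mathbf 1\{|\zeta_t|>2^{-J}\}$, which both bounds absorb. So assume $|\zeta_t|\le2^{-J}$.

If a martingale $M$ has increments bounded by $b$, then $\exp(\pm M/b-\langle M\rangle/b^2)$ is a supermartingale. For $N$ such martingales, Jensen's inequality gives
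$$\mathbb E\max_i|M_i|\le b\log(2N)+b^{-1}\mathbb E\max_i\langle M_i\rangle. \tag{11}$$

Let $p_j$ project $\mathcal H$ onto a $2^{-j}$-net in $L^2(P)$ of log-cardinality at most $Cj$. Then
$$\zeta_t(f-p_Jf)=\sum_{j\ge J}\zeta_t\mathbf 1\{2^{-j-1}<|\zeta_t|\le2^{-j}\}(f-p_jf)+\sum_{j>J}\zeta_t\mathbf 1\{|\zeta_t|\le2^{-j}\}(p_jf-p_{j-1}f).$$
For term $j$ of the first sum, apply Lemma 1 with $b=2^{-j}$ and $k=2\cdot4^j$. By (10), its expected supremum is at most $Cj2^{-j}$. Term $j$ of the second sum has increments at most $C2^{-j}$ and predictable variation at most $9\cdot4^{-j}$, so (11) gives the same bound. Hence $\mathbb E\sup_f|M[\zeta](f-p_Jf)|\le CJ2^{-J}$.

For the first claim, apply (11) to the differences $p_Jf-p_Jf'$ of norm at most $3\cdot2^{-J}$. For the second, apply it to the functions $p_Jf$, whose predictable variations are at most $\sum_t\mathbb E_{t-1}\zeta_t^2$. ∎

### B: Proof of Theorem 1

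**Step 1: Martingale representation.** Given $\mathcal F_{t-1}$, $X_t$ and the potential rewards, $\mathbf 1\{W_t=w\}m_t$ has mean $a_t(X_t,w)$ and second moment $u_t(X_t,w)$. Given $\mathcal F_{t-1}$, the multiplier $m_t^0$ is independent of the rest of round $t$, with mean $a_t^0$ and second moment $\kappa^2/T^2$.

We have $nd_t\le nv_t/g_t\le L/n$, and the event $\{t\le\tau\}$ is predictable. Hence
$$\mathbb E\,n\sum_{t\le\tau}\mathsf Pd_t=\mathbb E\,n\sum_{t\le\tau}\sum_wd_t(X_t,w)\le\delta':=\delta+KL/n\to0. \tag{12}$$

Put $q_0(\pi)=\mathsf P(\pi\hat\mu)$, and let $D_t$ be $\widehat D_t$ with $q_0$ in place of $\bar q$. Its conditional mean is $\beta_t(\pi)=\mathsf P\{a_t\pi(\mu-\hat\mu)\}$. By (5), $\sum_t\beta_t=S(Q-q_0)$. With $\xi_{t0}=1$, define
$$\mathbb M^j=\sqrt n\sum_t\{\xi_{tj}D_t-\mathbb E_{t-1}[\xi_{tj}D_t]\},\qquad\Gamma^j=\sqrt n\sum_t\{\xi_{tj}m_t^0-\mathbb E_{t-1}[\xi_{tj}m_t^0]\}.$$
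Using also $\sum_ta_t^0=S$, we obtain the exact identity
$$Z^j=\mathbb M^j-\Gamma^j(\bar q-q_0),\qquad0\le j\le R. \tag{13}$$

Here $\mathbb E(\Gamma^j)^2\le U^2$. Lemma 1 with $b=U/T$ and $k=T$, together with (9), gives $\mathbb E\|\bar q-q_0\|_\Pi\le CT^{-1/2}$. Since $\bar q-q_0$ is bounded, the Cauchy–Schwarz inequality yields $\mathbb E\|Z^j-\mathbb M^j\|_\Pi\to0$.

**Step 2: Covariance.** Let $\omega=\|\hat\mu-\mu\|$. Since $a_t^2\le u_t$, (5) and (12) give $n\sum_t\mathbb E\|a_t\|^2\le C$. Thus $n\sum_t\mathbb E\beta_t(\pi)^2\le C\omega^2\to0$. Next,
$$\mathbb E_{t-1}[D_t(\pi)D_t(\pi')]=\frac{\kappa^2}{T^2}\operatorname{Cov}\{\hat q(X,\pi),\hat q(X,\pi')\}+\mathsf P\big[u_t\pi\pi'\{\sigma^2+(\mu-\hat\mu)^2\}\big]+O\Big(\frac{\omega\|a_t\|}T\Big).$$
Multiply by $n$ and sum over $t$. The remainders total at most $C\omega$ in mean, by Cauchy–Schwarz and $n\le T$. Now (5), (12) and $nB_0\le U$ give
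$$n\sum_t\mathbb E_{t-1}[D_t(\pi)D_t(\pi')]-\Sigma_T(\pi,\pi')\to0\quad\text{in }L^1. \tag{14}$$

**Step 3: Finite-dimensional limits.** Put
$$\zeta_t^w=\sqrt n\,\mathbf 1\{W_t=w\}m_t\{Y_t-\hat\mu(X_t,w)\}.$$
Write $\zeta_t^w=\zeta_t'+\zeta_t''$, where $\zeta_t''$ is the part on the event $\{t\le\tau,\ d_t(X_t,w)>v_t(X_t,w)\}$. On that event $u_t\le2d_t$.

Off that event $u_t\le2Lg_t/n^2$; after $\tau$ this follows from $B_\tau\le LG_\tau/n^2$. Hence $|m_t|\le2b_t\le C\sqrt L/n$ there. In each cell, the corresponding $u_t$ sum to at most $2B_0$. Consequently
$$\sum_t\mathbb E(\zeta_t')^4\le CL/n\to0,\qquad\sum_t\mathbb E(\zeta_t'')^2\le C\delta'\to0. \tag{15}$$

The regression part of $\sqrt nD_t$ is bounded by $CT^{-1/2}$. So each increment of $\mathbb M^j(\pi)$ splits into a term whose fourth moments have vanishing sum and a term whose second moments have vanishing sum. This implies the Lindeberg condition.

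Increments with different $j$ are conditionally uncorrelated. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) and (14) give the finite-dimensional limits in (i).

**Step 4: Equicontinuity.** We claim that
$$\lim_{r\to0}\limsup_T\ \mathbb E\sup_{\|\pi-\pi'\|\le r}|Z^j(\pi)-Z^j(\pi')|=0. \tag{16}$$
With $\chi_t^w=\sqrt n\,m_t^0\hat\mu(X_t,w)$, we have
$$\mathbb M^j(\pi)=\sum_wM[\xi_{\cdot j}\zeta^w](\pi(\cdot,w))+\sum_wM[\xi_{\cdot j}\chi^w](\pi(\cdot,w))-\Gamma^jq_0(\pi).$$
The last term is harmless because $q_0$ is Lipschitz. For the middle term use (9) and Lemma 1, with $b=CT^{-1/2}$ and $k=T$. The signs do not affect the hypotheses of either lemma, so we omit them in treating the first term.

*Case (a).* Here $u_t\le Cg_t/n^2$, $|a_t|\le Cg_t/n$ and $|m_t|\le C/n$. Because $b_t\ge1/n$, the conditional mean of $\mathbf 1\{W_t=w\}|m_t|$ is at most $|a_t|+nu_t\le Cg_t/n$.

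Split $\zeta^w_t$ according to whether $|Y_t(w)-\hat\mu(X_t,w)|$ lies in $[0,1]$ (layer $0$) or in $(2^{i-1},2^i]$ (layer $i\ge1$). Given $X_t$, layer $i$ has probability at most $C16^{-i}$. Since $G_0\le n$, Lemma 1 applies to it with $b=C2^i/\sqrt n$ and $k=Cn16^{-i}$. Hence
$$\mathbb E\|M[\zeta^w]\|_{\mathcal H^r}\le C\sum_{i\ge0}2^in^{-1/2}\,\mathcal R_{Cn16^{-i}}(\mathcal H^r).$$
By (9), term $i$ is at most $C2^{-i}$, and it vanishes as $T\to\infty$ and then $r\to0$. Dominated convergence proves (16).

*Case (b).* A constant multiple of $\zeta'$ satisfies the hypothesis of Lemma 2. By its first bound and (15),
$$\limsup_T\mathbb E\|M[\zeta']\|_{\mathcal H^{2^{-J}}}\le CJ2^{-J}.$$
Since $nd_t\le L/n\le C$, a constant multiple of $\zeta''/\sqrt T$ also satisfies that hypothesis. Apply the second bound with $2^J\asymp\sqrt{T/\delta'}$. As $\delta'\ge1/T$, it gives
$$\mathbb E\|M[\zeta'']\|_{\mathcal H}\le C\sqrt{\delta'}\log T\to0.$$
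This proves (16). Since $\Pi$ is totally bounded, part (i) follows.

**Step 5: Studentization.** Under the Lindeberg condition, with tight predictable variation, the realized and predictable quadratic variations differ by $o_p(1)$ (Hall and Heyde 1980, Theorem 2.23). Also
$$\widehat D_t-(D_t-\beta_t)=\beta_t-m_t^0(\bar q-q_0),$$
and $n$ times the sum of the squares of these terms tends to zero in probability. So (ii) holds for each fixed $\pi$.

The map $\pi\mapsto\{n\sum_t\widehat D_t(\pi)^2\}^{1/2}$ is a seminorm. By Khintchine's inequality, its value at $\pi-\pi'$ is at most $\sqrt2\,\mathbb E_\xi|Z^1(\pi)-Z^1(\pi')|$. By (16) it is asymptotically equicontinuous. The maps $\pi\mapsto\Sigma_T(\pi,\pi)^{1/2}$ are uniformly bounded and Lipschitz, so the convergence is uniform. This proves (ii).

For (iii), pass to a subsequence as in (i). The $R+1$ studentized processes converge to independent copies of a tight Gaussian process with unit variances. The supremum of its absolute value has no atoms (Chernozhukov et al. 2014a, Corollary 2.1). The rank of the first supremum among all $R+1$ is therefore asymptotically uniform. The resulting limits do not depend on the subsequence. ∎

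### C: Proof of Corollary 1

Given the past and the current context, a pilot round is kept with arm $w$ with probability $g_t$. So the kept rounds form an independent sample with uniform arms. Their number diverges, and $\|\hat\mu-\mu\|\to0$ in probability. Pass to a subsequence on which this holds almost surely, and condition on the pilot. Conditional conclusions then become unconditional by dominated convergence.

Put $v=\max(\rho_{T_0},\varepsilon)$, so that $g_t\le v\le1$ after the pilot. For the plan (6), $\sqrt{G_tB_t}=\sqrt v\,(1-A_t)$, which gives the first part of (2). Since the floor is nonincreasing, $A_t$ is at least the elapsed fraction of the post-pilot rounds. Together with $A_t\le S_t\le1$, this gives the second part.

Assumption 3(a) holds with $L=1$ and $nB_0=v$. Finally, $S\ge\sqrt\varepsilon$ and $\Sigma_T(\pi,\pi)\ge\varepsilon\inf\sigma^2/K$. Theorem 1 yields (i).

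For (ii), let $\Delta=\max_{T_0<t\le T}|\rho_t-\rho_{T_0}|$. We have $nd_t=(g_t/n)(\rho_t-v)_+$. By predictability and Markov's inequality, $\mathbb P(\tau<T)\le\mathbb E\,\mathsf P\Delta/\delta\to0$.

The ratio $n/\sum_{t>T_0}e_t$ is a weighted harmonic mean of the $\rho_t$, so it lies within $\Delta$ of $\rho_{T_0}$. Including the pilot in the sum changes it by at most $T_0/n\to0$. Moreover $|v-\rho_{T_0}|\le\varepsilon\mathbf 1\{\varepsilon>g_{T_0}\}$. Comparing $\Sigma_T$ with (1) and applying Theorem 1(ii) completes the proof. ∎

### D: Proof of Theorem 2

**Part (i).** Work at $\theta=0$, and put
$$Z_{T,c}=\tilde S\tilde\theta_c,\qquad\Delta_{T,c}(s)=\{TP(x)\}^{-1/2}\sum_{t\le sT}\mathbf 1\{(X_t,W_t)=c\}Y_t.$$
A *switched design* follows the reference design until round $\lfloor sT\rfloor$, for a rational $s\in(0,1)$, and then uses fixed probabilities $e'\ge g$.

*A moment identity.* Consider the reference design or a switched design. The rounds are independent, so $\Delta_{T,c}$ converges at rational times to a centered Gaussian process $\Delta_c$ with independent increments. Let $\mathcal I=\operatorname{Var}\Delta_c(1)$. Changing $\theta_c$ from $0$ to $z$ has log likelihood ratio
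$$z\Delta_{T,c}(1)-z^2\mathcal I/2+o_p(1),$$
so the two laws are mutually contiguous.

By robustness and contiguity, $Z_{T,c}$ and $Z_{T,c}-\tilde S$ are tight, and hence so is $\tilde S$. Let $(Z,S,\Delta)$ be a joint subsequential limit. By Le Cam's third lemma and robustness, $Z_c-zS$ is centered normal under the measure with density $\exp\{z\Delta_c(1)-z^2\mathcal I/2\}$. The cases $z=0,1$ and Cauchy–Schwarz show that $Z_c$ and $S$ are square integrable. We may therefore differentiate the zero mean at $z=0$, which gives
$$\mathbb ES=\mathbb E[Z_c\Delta_c(1)]. \tag{17}$$

*The weights.* Fix such a limit under the reference design. There $S=1$, $Z_c\sim\mathcal N(0,V_c)$ and $\operatorname{Var}\Delta_c(s)=\int_0^s\varrho_c$. Write the projection of $Z_c$ on the closed linear span of $\Delta_c$ as the Wiener integral $\int_0^1(h_c/\varrho_c)\,d\Delta_c$. Then $\int_0^1h_c^2/\varrho_c\le V_c$ and $\mathbb E[Z_c\Delta_c(s)]=\int_0^sh_c$. By (17), $\int_0^1h_c=1$.

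*Switching.* Along a further subsequence, let $(Z',S',\Delta')$ be the limit under a switched design. Let $E$ be a rectangle event in finitely many values of $\Delta_c$ at rational times in $(0,s]$, with probability strictly between $0$ and $1$. Consider the adaptive design that switches only if $\Delta_{T,c}\in E$. Under it, the limit law of $Z_{T,c}$ is
$$\mathbb P(\Delta'_c\in E,\ Z'_c\in\cdot)+\mathbb P(\Delta_c\notin E,\ Z_c\in\cdot).$$

When there is no switch, the procedure sees the reference log, so $\tilde\Sigma_{cc}\to V_c$ on that event. Robustness therefore forces the displayed law to be $\mathcal N(0,V_c)$, which is the law of $Z_c$. Subtracting, and varying $E$, shows that $(Z'_c,\Delta'_c|_{[0,s]})$ and $(Z_c,\Delta_c|_{[0,s]})$ have the same law.

It follows that $\Xi=Z'_c-\int_0^s(h_c/\varrho_c)\,d\Delta'_c$ has second moment $V_c-\int_0^sh_c^2/\varrho_c$. By (17) and independence of increments,
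$$\mathbb ES'-\int_0^sh_c=\mathbb E\big[\Xi\,\{\Delta'_c(1)-\Delta'_c(s)\}\big].$$
The increment has variance $(1-s)e'(c)$. By Cauchy–Schwarz, $\mathbb ES'\in I_c(s)$ whenever $e'(c)=g$.

Since $K\ge3$, we can choose $e'$ equal to $g$ at any two given cells. So any two of the intervals share a nonnegative point. Being intervals on a line, they all share one. Continuity of the endpoints extends this to every $s\in[0,1]$.

**Part (ii).** We first make the weights bounded. By Cauchy–Schwarz, $(\int_{1-\gamma}^1h_c)^2=o(\gamma)$. Fix $\gamma>0$ so that this is less than $g\gamma\epsilon/2$ for all $c$.

On $[0,1-\gamma]$, replace $h_c$ by a bounded $L^2$ approximation $h'_c$ and put $v'_c=h_c'^2/\varrho_c$. On $(1-\gamma,1]$, extend both by constants so that $\int_0^1h'_c=1$ and $\int_0^1v'_c=V_c+\epsilon$. Consider the intervals
$$\int_0^sh_c'\pm\Big\{g(1-s)\int_s^1v_c'\Big\}^{1/2}.$$
For a close enough approximation, they have a positive common point at every $s$:

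* For $s\le1-\gamma$, the remaining allowance exceeds that in (7) by at least $\epsilon/2$. The radii grow by a fixed positive amount while the centers move arbitrarily little. So each interval contains a neighborhood of $I_c(s)$.
* For $s>1-\gamma$, we have $h_c'^2\le g\epsilon/(2\gamma)\le gv'_c$. So each interval contains $1$.

In both ranges $v'_c\ge h_c'^2/\varrho_c$. Now set
$$h_t(c)=\int_{(t-1)/T}^{t/T}h'_c,\qquad v_t(c)=\frac1T\int_{(t-1)/T}^{t/T}v'_c,$$
and let $S_t$ be a positive common point at $s=t/T$. The first part of (2) holds by construction. The second holds for a large constant $\kappa$, because $h'$ and $v'$ are bounded.

Under the reference design, Cauchy–Schwarz gives $v_t\ge h_t^2/e_t\ge h_t^2$. So this is a plan, and under that design $d_t=0$ and $S=1$. Apply Theorem 1 with $\hat\mu=0$, $n=gT$, bounded $L$ and $\delta\to0$. Under every design and every $\theta$, the limit of $S(\tilde\theta-\theta)$ is $\mathcal N(0,\operatorname{diag}(V_c+\epsilon))$. We report this matrix as $\tilde\Sigma$.

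**Part (iii).** If $V_c=1/\nu_c$ is feasible, equality in Cauchy–Schwarz forces $h_c=\varrho_c/\nu_c$. Then (7) becomes (8), so necessity follows from part (i).

Conversely, take the plan (3) with the reference design as forecast. Let $S_t$ be the largest common point of (8) at $s=t/T$. It is positive and satisfies the first part of (2).

In each context, $\sum_w\nu_{(x,w)}=1$ and $\sum_w\nu_{(x,w)}F_{(x,w)}(s)=s$. So some cell has $F_c(s)\ge s$. Since $g(1-s)\le\nu_c(1-F_c(s))$, its interval has radius at most $1-F_c(s)$ and lies in $[2s-1,1]$. This is the second part of (2) with $\kappa=1$. Theorem 1 applies as in part (ii), now with $TB_0(c)=1/\nu_c$. ∎

## References

Bibaut A, Chambaz A, Dimakopoulou M, Kallus N, van der Laan M (2021) Post-contextual-bandit inference. arXiv:2106.00418.

Bolthausen E (1982) Exact convergence rates in some martingale central limit theorems. *Annals of Probability* 10.

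Chernozhukov V, Chetverikov D, Kato K (2014a) Anti-concentration and honest, adaptive confidence bands. *Annals of Statistics* 42.

Chernozhukov V, Chetverikov D, Kato K (2014b) Gaussian approximation of suprema of empirical processes. *Annals of Statistics* 42.

Fisher LD (1998) Self-designing clinical trials. *Statistics in Medicine* 17.

Hadad V, Hirshberg DA, Zhan R, Wager S, Athey S (2021) Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118.

Hall P, Heyde CC (1980) *Martingale Limit Theory and Its Application* (Academic Press).

Kwapień S, Woyczyński WA (1992) *Random Series and Stochastic Integrals: Single and Multiple* (Birkhäuser).

Leiner J, Bibaut A, Kallus N, Ramdas A, Khamaru K (2026) Adaptive inference for functionals of M-estimands. arXiv:2609.39274.

Leiner J, Dunn R, Ramdas A (2025) Adaptive off-policy inference for M-estimators under model misspecification. arXiv:2509.14218.

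Li J, Simchi-Levi D (2026) Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190.

Li L, Chu W, Langford J, Wang X (2011) Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*.

Luedtke AR, van der Laan MJ (2016) Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44.

Müller HH, Schäfer H (2001) Adaptive group sequential designs for clinical trials. *Biometrics* 57.

Ossiander M (1987) A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability* 15.

[RI] *Retrospective Inference for Stochastic Contextual Bandits.* Manuscript.

Shen Z, Zenati H, Kallus N, Gretton A, Khamaru K, Bibaut A (2026) Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

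Stone CJ (1977) Consistent nonparametric regression. *Annals of Statistics* 5.

van der Vaart AW, Wellner JA (1996) *Weak Convergence and Empirical Processes* (Springer).

Whitehouse J, Brunskill E, Syrgkanis V (2026) Inference on the value of policy improvement in adaptive experiments. arXiv:2610.15789.

Zenati H, Bozkurt B, Gretton A (2026) Kernel treatment effects with adaptively collected data. *AISTATS*. arXiv:2510.10245.

Zhan R, Hadad V, Hirshberg DA, Athey S (2021) Off-policy evaluation via adaptive weighting with data from contextual bandits. arXiv:2106.02029.

Zhang KW, Janson L, Murphy SA (2022) Statistical inference after adaptive sampling for longitudinal data. arXiv:2202.07098.

Zhang W, van der Laan M (2025) Efficient statistical estimation for sequential adaptive experiments with implications for adaptive designs. arXiv:2508.09135.
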